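# Control Barrier Functions for Differentially Flat Systems with Ample Regular Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an existence theorem for control barrier functions (CBFs) of differentially flat systems of any order. The flat parametrization may have singularities. We require that its regular set be *ample*, and that unconstrained inputs can move every admissible state into its image without violating the constraint. Given an open constraint on the flat output and a compact set of states satisfying it, we obtain a smooth CBF whose compact safe set lies between the two, after adjoining one angle to the state. No relative degree or tracking Lyapunov function is needed. An example shows that the angle cannot always be omitted. It can be omitted when at least two inputs of the flat model are driven through integrators and enter affinely, or satisfy an alternative nondegeneracy condition. We apply the results to trailer trains with drift and to a quadrotor carrying a payload.

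## I. Introduction

A control barrier function turns a state constraint into a pointwise condition on the input [1]. The hard step is to pass from the constraint a user writes down, typically on a position, to a function for which this condition is feasible. Systematic answers exist for strict feedback systems [2], for outputs with a relative degree [3], and for systems that track a reduced-order model with a Lyapunov certificate [4].

For many vehicles the position has no relative degree. Bahati et al. [5] treated systems with *dual relative degree* by subtracting a tracking Lyapunov function from a CBF for an integrator chain. Cohen, Ong and Ames [6] added unmatched disturbances, assuming a smooth map from desired forces to attitudes. De Sa and Ames [7] studied when such maps exist. They obtained closed-form CBFs for quadrotor-like systems whose desired force avoids the singularities of the map. All three constructions rely on a split of the inputs into two layers.

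The natural general setting is differential flatness [8], and [5] points out that a general theory for flat systems is missing. The usual route is to extend the dynamics and enforce safety for the extended system [9], [10]. Linearization by dynamic extension may add many controller states, and it breaks down at singularities such as zero speed and free fall. Moreover, Brockett-type obstructions rule out many candidate safe sets [11], [12]. This leaves two questions. Does flatness yield a CBF without the linearizing extension? If so, how much of the constraint set must be given up?

We answer both for flat parametrizations that are ample and cover the constraint set (Definitions 4 and 5). There are three contributions.

1. One auxiliary angle suffices to certify any compact subset of the constraint set, whatever the order of the system (Theorem 1). If one derivative of the output is bounded, CBFs for the bounded integrator chain transfer with arbitrarily small loss, under a compactness condition on the remaining states (Theorem 2).
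2. No auxiliary state is needed if at least two inputs are driven through integrators and either enter affinely or satisfy a nondegeneracy condition (Theorem 3). Force-controlled vehicles typically have this form.
3. In general, the auxiliary angle cannot be removed (Proposition 1).

Ampleness comes from Gromov's convex integration [13]. Enlarging a system by the flows of its unconstrained directions is the saturation method of Jurdjevic and Kupka [14]. Periodic variables circumvent topological obstructions in [15], [16], and Lemma 1 is related to the strictification of Lyapunov functions [17]. Our additions are to carry out saturation on barrier functions, to show that it descends through a flat parametrization, and to store the periodic variable in physical velocities.

These are existence results. They give no estimate of the effort required from the unconstrained inputs. The barrier inequality holds on a neighborhood of the safe set, not on the whole state space.

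## II. Technical Background

### A. Control Barrier Functions

Let $Z$ be a smooth manifold with a Riemannian norm $|\cdot|$, and consider

$$\dot z=F(z,u),\qquad u\in U, \tag{1}$$

with $F$ smooth. Throughout, $O\subset Z$ is an open constraint set and $K\subset O$ is compact.

**Definition 1 (CBF).** A smooth function $h$ with compact safe set $C=\{h\ge0\}$ is a *CBF* for (1) if

$$h(z)=0\ \Longrightarrow\ \sup_{u\in U}dh_z\cdot F(z,u)>0 .$$

It *certifies* $(K,O)$ if $h>0$ on $K$ and $C\subset O$.

By compactness, this gives the usual inequality $\sup_u\dot h>-\gamma h$ on a neighborhood of $C$ for large $\gamma$. If $F$ is affine in $u$ and $U$ is convex, a partition of unity gives a smooth feedback under which solutions from $C$ remain in $C$ for all time.

It is enough to construct $h$ on an open set in which $\{h\ge0\}$ is compact. One then extends it as $\beta h-(1-\beta)$, where the cutoff $\beta$ equals one near $C$.

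We will also allow one auxiliary angle $s\in\mathbb S^1=\mathbb R/\mathbb Z$, called the clock.

**Definition 2 (Clocked CBF).** Let $\mathcal G$ be a family of smooth vector fields on $O$. A smooth $H:O\times\mathbb S^1\to\mathbb R$ is a *clocked CBF for $\mathcal G$ certifying $(K,O)$* if:

- $\{H\ge0\}$ is compact and $H(\cdot,0)>0$ on $K$;
- at each zero of $H$, either $\partial_sH>0$ or $\partial_zH\cdot W>0$ for some $W\in\mathcal G$.

For $\mathcal F=\{F(\cdot,u):u\in U\}$, this is precisely a CBF for (1) augmented with $\dot s=\nu$, where $\nu\ge0$ is a new input. The clock starts at $s=0$, and $u$ still acts directly on the plant.

### B. Flat Outputs and Their Singularities

We write $j=(j_0,\dots,j_r)$ for the values of an output $y\in\mathbb R^p$ and its first $r\ge1$ derivatives.

**Definition 3 (Flat Chart).** A *flat chart* for (1) is a smooth submersion $X:\mathcal J\to O$, defined on an open set $\mathcal J\subset(\mathbb R^p)^{r+1}$, such that

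$$dX_j(j_1,\dots,j_r,v)\in F(X(j),U)\qquad\text{for all } j\in\mathcal J,\ v\in\mathbb R^p. \tag{2}$$

Thus $X$ sends output curves that stay in the *regular set* $\mathcal J$ to trajectories. For a flat system, $X$ is the formula expressing the state through the flat output [8]. If regularity also restricts $y^{(r+1)}$, one increases $r$ by one. We never need to recover the output from the state and input.

## III. Main Theoretical Contribution

### A. Systems with Ample Regular Sets

For $j\in\mathcal J$ and $1\le i\le r$, take the connected component of $j$ in the slice

$$\{j'\in\mathcal J:\ j'_0=j_0,\ \dots,\ j'_{i-1}=j_{i-1}\}. \tag{3}$$

Let $\mathcal A_i(j)\subset\mathbb R^p$ be the set of values of $j'_i$ on this component.

**Definition 4 (Ample Chart).** A flat chart is *ample at order $i$* if the convex hull of $\mathcal A_i(j)$ is $\mathbb R^p$ for every $j\in\mathcal J$. It is *ample* if this holds for $i=1,\dots,r$.

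There is a simple test. Suppose $\mathcal J$ is described by nested conditions $j_0\in\Omega$ and $j_i\in\mathcal W_i(j_0,\dots,j_{i-1})$, with every $\mathcal W_i$ nonempty and connected. Coordinate projections are open maps, so the slices (3) are connected and $\mathcal A_i=\mathcal W_i$. The chart is therefore ample if each $\mathcal W_i$ is connected and dense, for example the complement of a closed submanifold of codimension at least two.

Some states may lie outside the image of the chart. Call a smooth vector field $g$ *unconstrained* if, wherever $g(z)\ne0$, the set $F(z,U)$ contains a whole line parallel to $g(z)$.

**Definition 5 (Covering).** A flat chart *covers* $O$ if every point of $O$ can be joined to $X(\mathcal J)$, inside $O$, by finitely many integral arcs of unconstrained fields.

Restricting $j_0$ to an open set $\Omega$ preserves ampleness. Suppose the flat output is a function $y(z)$, and an ample chart covers $Z$ using fields that preserve $y$. Its restriction is then ample and covers $O=y^{-1}(\Omega)$, for every open $\Omega$.

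### B. Enlarging the Set of Available Velocities

A covector $\xi\in T_z^*O$ is *$\mathcal G$-blocked* if $\xi\cdot W(z)\le0$ for all $W\in\mathcal G$. These covectors form a closed set, and they are the gradients that a CBF must avoid on its boundary.

A vector field is *$\mathcal G$-free* if every $\mathcal G$-blocked covector annihilates it. Unconstrained fields are $\mathcal F$-free. A free field remains free if it is multiplied by a smooth function or if $\mathcal G$ is enlarged. A *$\mathcal G$-free isotopy* is the flow $\Phi_t$, $0\le t\le1$, of a smooth time-dependent $\mathcal G$-free field supported in a compact subset of $O$.

Write $\Phi^*W=(d\Phi)^{-1}W\circ\Phi$, and define

$$\mathcal G^{(0)}=\mathcal G,\qquad \mathcal G^{(q+1)}=\{\Phi_1^*W:\ W\in\mathcal G^{(q)},\ \Phi\text{ a }\mathcal G\text{-free isotopy}\},\qquad \mathcal G^\sharp=\bigcup_q\mathcal G^{(q)} .$$

These families increase with $q$. By construction, for each $\mathcal G$-free isotopy,

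$$\xi\text{ is }\mathcal G^\sharp\text{-blocked at }z\ \Longrightarrow\ \xi\circ(d\Phi_1)^{-1}\text{ is }\mathcal G^\sharp\text{-blocked at }\Phi_1(z). \tag{4}$$

We will show that the extra velocities in $\mathcal G^\sharp$ may be used at no cost. The first lemma arranges that the velocities of a family are needed only near finitely many clock phases.

**Lemma 1.** *Suppose $\mathcal G$ has a clocked CBF certifying $(K,O)$. Then there are a compact set $P\subset O$, a number $\rho>0$, an open arc $I_0\ni0$, fields $W_1,\dots,W_N\in\mathcal G$, and distinct phases $s_1,\dots,s_N\notin I_0$ with the following property. For any open arcs $I_i\ni s_i$, there is a smooth $H'$ such that:*

*(a) $\{H'\ge0\}$ is compact and $H'>0$ on $K\times I_0$;*

*(b) if $H'(z,s)=0$ and $\partial_sH'(z,s)\le0$, then $z\in P$ and, for some $i\ge1$,*

$$s\in I_i\quad\text{and}\quad\partial_zH'(z,s)\cdot w>0\ \text{ whenever }|w-W_i(z)|\le\rho .$$

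*Proof.* Let $H$ be the clocked CBF. The compact set $\Sigma=\{H=0,\ \partial_sH\le0\}$ is covered by finitely many open sets $\{\partial_zH\cdot W^\alpha>0\}$ with $W^\alpha\in\mathcal G$. Choose smooth $\chi_\alpha\ge0$, compactly supported in these sets, with $\sum_\alpha\chi_\alpha>0$ on $\Sigma$. After multiplying them by a large constant, we have

$$\partial_sH+\sum_\alpha\chi_\alpha>c\quad\text{on }\{H=0\} \tag{5}$$

for some $c>0$. Decreasing $c$, choose $\rho>0$ so that $\partial_zH\cdot w>c$ on $\operatorname{supp}\chi_\alpha$ whenever $|w-W^\alpha(z)|\le\rho$. Let $P$ be the projection of these supports to $O$.

Let $L$ be a large integer. Assign $L$ equally spaced phases to each $\alpha$, with offsets making all phases distinct and nonzero. List them as $s_1,\dots,s_N$, and set $W_i=W^\alpha$ when $s_i$ is assigned to $\alpha$.

Given the arcs $I_i$, let $\sigma_\alpha$ be a smoothed sawtooth on $\mathbb S^1$ with $|\sigma_\alpha|\le1/L$ and with $\sigma_\alpha'=1$ outside the arcs assigned to $\alpha$. Define

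$$H'=H+\sum_\alpha\chi_\alpha\,\sigma_\alpha(s).$$

Uniformly in the choice of arcs,

$$H'=H+\mathcal O(1/L),\quad \partial_zH'=\partial_zH+\mathcal O(1/L),\quad \partial_sH'=\partial_sH+\sum_\alpha\chi_\alpha\sigma'_\alpha+\mathcal O(1/L).$$

Since $H'=H$ outside a compact set, (a) holds for large $L$ on a fixed arc around $0$. Once $L$ is fixed, shrink this arc to exclude the $s_i$, and call it $I_0$.

For large $L$, the inequality in (5) also holds at all zeros of $H'$. By compactness it holds there with a uniform margin. Hence $\partial_sH'\le0$ at such a zero forces $\chi_\alpha\ne0$ and $\sigma'_\alpha\ne1$ for some $\alpha$. Then $z\in P$ and $s$ lies in an arc assigned to $\alpha$. The estimate on $\partial_zH'$ gives (b). ∎

**Lemma 2.** *If $\mathcal G^\sharp$ has a clocked CBF certifying $(K,O)$, then so does $\mathcal G$.*

*Proof.* The zero set is compact, so only finitely many fields are needed. It therefore suffices to pass from $\mathcal G^{(q+1)}$ to $\mathcal G^{(q)}$.

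Apply Lemma 1 to $\mathcal G^{(q+1)}$, and write $W_i=(\Phi_1^i)^*\widetilde W_i$ with $\widetilde W_i\in\mathcal G^{(q)}$. Choose smooth $\lambda_i:\mathbb S^1\to[0,1]$ with disjoint supports avoiding $0$, such that $\lambda_i=1$ on an arc $I_i\ni s_i$. Let $H'$ correspond to these arcs.

Put $\Psi_s=\Phi^i_{\lambda_i(s)}$ on $\operatorname{supp}\lambda_i$ and $\Psi_s=\mathrm{id}$ elsewhere. Define $H''$ by

$$H''(\Psi_s(z),s)=H'(z,s). \tag{6}$$

Its safe set is compact, and $H''(\cdot,0)>0$ on $K$.

Consider a zero $(\Psi_s(z),s)$ at which $\xi=\partial_zH''$ is $\mathcal G^{(q)}$-blocked. We must show that $\partial_sH''>0$ there. The vector $\partial_s\Psi_s(z)$ is the value of a $\mathcal G$-free field at $\Psi_s(z)$, so $\xi$ annihilates it. Differentiating (6) therefore gives $\partial_sH''=\partial_sH'$.

If this number were nonpositive, Lemma 1(b) would give $s\in I_i$ and

$$0<\partial_zH'\cdot W_i(z)=\xi\cdot d\Phi^i_1\,W_i(z)=\xi\cdot\widetilde W_i(\Psi_s(z)).$$

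This is impossible because $\xi$ is blocked. ∎

### C. CBF Synthesis for Flat Systems

We now use flatness to eliminate blocked covectors, one derivative at a time. For a covector $\xi$ at $X(j)$, write

$$\eta=\xi\circ dX_j=(\eta_0,\dots,\eta_r).$$

By (2), every $\mathcal F$-blocked covector satisfies

$$\eta_0\cdot j_1+\dots+\eta_{r-1}\cdot j_r+\eta_r\cdot v\le0\qquad\text{for all }v\in\mathbb R^p. \tag{7}$$

In particular, $\eta_r=0$.

**Lemma 3.** *Let $1\le i\le r$. Suppose that, for every $j\in\mathcal J$, each $\mathcal G$-blocked covector at $X(j)$ satisfies (7) and $\eta_i=\dots=\eta_r=0$. Then each $\mathcal G^\sharp$-blocked covector at $X(j)$ satisfies*

$$\sum_{l=0}^{i-2}\eta_l\cdot j_{l+1}+\eta_{i-1}\cdot v\le0\qquad\text{for all }v\in\mathcal A_i(j). \tag{8}$$

*If the chart is ample at order $i$, then $\eta_{i-1}=0$.*

*Proof.* Let $\xi$ be $\mathcal G^\sharp$-blocked at $z=X(j)$. We claim that, at every point of the component of $j$ in (3), the same constant covector $\eta$ is the pullback of a $\mathcal G^\sharp$-blocked covector.

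Fix a direction $e$ with $e_0=\dots=e_{i-1}=0$. By hypothesis,

$$\xi'\cdot dX_{j'}e=0\quad\text{for all }j'\in\mathcal J\text{ and all }\mathcal G\text{-blocked }\xi'\text{ at }X(j'). \tag{9}$$

Choose a local section $\sigma$ of $X$ with $\sigma(z)=j$, and put

$$\varphi_t(z')=X(\sigma(z')+te).$$

Since $\varphi_0=\mathrm{id}$, these maps are diffeomorphisms near $z$ for small $t$. Their generator $\partial_t\varphi_t\circ\varphi_t^{-1}$ takes values of the form $dX_{j'}e$. By (9), multiplying it by a cutoff gives a $\mathcal G$-free field, whose flow agrees with $\varphi_t$ near $z$ for small $t\ge0$. By (4), the covector

$$\xi_t=\xi\circ(d\varphi_t)_z^{-1}$$

is $\mathcal G^\sharp$-blocked at $X(j+te)$.

We show that $\eta(t)=\xi_t\circ dX_{j+te}$ is constant. First, $\eta(t)\circ d\sigma_z=\xi$, so $\dot\eta(t)$ vanishes on the image of $d\sigma_z$.

Next, let $\kappa\in\ker dX_{j+te}$. In local coordinates on $Z$,

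$$\dot\eta(t)\cdot\kappa=\xi_t\cdot d^2X_{j+te}(e,\kappa).$$

The right side is the derivative along $\kappa$ of $j'\mapsto\xi_t\cdot dX_{j'}e$. By (9), this function vanishes on the fiber of $X$ through $j+te$. Since $\kappa$ is tangent to that fiber, the derivative is zero.

The image of $d\sigma_z$ and the kernel of $dX_{j+te}$ are complementary, because $d\varphi_t$ is invertible. Thus $\dot\eta(t)=0$.

The claim therefore propagates a short distance along any segment in the slice. It also passes to limits in $\mathcal J$, since the blocked set is closed and $X$ is a submersion. It thus propagates along polygonal paths, and so holds on the whole component.

Applying (7) at every point of the component gives (8). If the convex hull of $\mathcal A_i(j)$ is $\mathbb R^p$, then (8) forces $\eta_{i-1}=0$. ∎

**Theorem 1.** *Suppose (1) has an ample flat chart that covers $O$. Then, for every compact $K\subset O$, it has a clocked CBF certifying $(K,O)$.*

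*Proof.* Set $\mathcal G_r=\mathcal F$ and $\mathcal G_{i-1}=\mathcal G_i^\sharp$. By (7) and Lemma 3, each $\mathcal G_i$-blocked covector over $X(\mathcal J)$ has $\eta_i=\dots=\eta_r=0$. Since $X$ is a submersion, the $\mathcal G_0$-blocked covectors over $X(\mathcal J)$ are zero.

Any other point can be carried into $X(\mathcal J)$ by flows of unconstrained fields, cut off inside $O$. By (4), its $\mathcal G_0$-blocked covectors are zero as well.

Choose a smooth $H_0:O\to\mathbb R$ that is positive on $K$, has $\{H_0\ge0\}$ compact, and has zero as a regular value. It is a clocked CBF for $\mathcal G_0$ that does not depend on $s$. Applying Lemma 2 a total of $r$ times gives a clocked CBF for $\mathcal F$. ∎

Ampleness cannot simply be dropped. The system $\ddot y=u$, $|u|<1$, is flat, but no controller keeps its fast states in a bounded interval. Bounds of this kind should be handled at the level of the integrator chain, and the next result transfers the outcome to the flat system.

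Let $1\le k\le r$, and let $\pi:\mathbb R^p\to\mathbb R^{p_0}$ select the constrained components of the flat output. Their integrator chain is

$$\frac{d}{dt}\vec y=\mathbf A\vec y+\mathbf Bv,\qquad \vec y\in\mathbb R^{p_0k},\quad v\in\mathcal V\subset\mathbb R^{p_0}. \tag{10}$$

**Theorem 2.** *Let $h_0$ be a CBF for (10) with safe set $C_0$. Let $\vec y:Z\to\mathbb R^{p_0k}$ be a submersion and $X:\mathcal J\to Z$ a flat chart. Assume:*

1. *$\vec y(X(j))=(\pi j_0,\dots,\pi j_{k-1})$, and $X$ depends on $j_0,\dots,j_{k-1}$ only through this vector.*
2. *The chart is ample at orders $k+1,\dots,r$, and the closed convex hull of $\pi\mathcal A_k(j)$ contains $\mathcal V$ for every $j$.*
3. *The chart covers $Z$ using unconstrained fields that preserve $\vec y$.*
4. *Some smooth $V:Z\to[0,\infty)$ is proper on $\vec y^{\,-1}(C_0)$, and the points of $\vec y^{\,-1}(C_0)$ where $dV$ vanishes on $\ker d\vec y$ form a compact set.*

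*Let $O=\{h_0\circ\vec y>0\}$. Then, for every compact $K\subset O$, system (1) has a clocked CBF certifying $(K,O)$.*

*Proof.* Restrict the chart to $X^{-1}(O)$, which leaves $\mathcal A_k,\dots,\mathcal A_r$ unchanged. Define $\mathcal G_i$ as in Theorem 1. By Lemma 3 and conditions 1 and 2, each $\mathcal G_{k-1}$-blocked covector over the image of the chart has the form

$$\xi=\bar\eta\circ d\vec y,\qquad \bar\eta\cdot(\mathbf A\vec y+\mathbf Bv)\le0\quad\text{for all }v\in\mathcal V. \tag{11}$$

By (4) and condition 3, the same holds throughout $O$.

Put $H_\varepsilon=h_0\circ\vec y-\varepsilon(1+V)$. For small $\varepsilon>0$, it is positive on $K$ and its safe set is a compact subset of $O$.

Suppose that, along a sequence $\varepsilon\to0$, it has zeros $z_\varepsilon$ at which $dH_\varepsilon$ is $\mathcal G_{k-1}$-blocked. By (11), these points lie in the compact set of condition 4. A subsequence converges to a point $z$ with $h_0(\vec y(z))=0$. Since $\vec y$ is a submersion, the corresponding $\bar\eta$ converge to $dh_0$ at $\vec y(z)$. The limit of (11) contradicts the CBF property of $h_0$.

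Hence $H_\varepsilon$ is a clocked CBF for $\mathcal G_{k-1}$ when $\varepsilon$ is small. Repeated use of Lemma 2 completes the proof. ∎

**Remark 1.** The function $H_\varepsilon$ resembles the construction of [5], but $V$ satisfies no differential inequality. It only keeps the remaining states in a compact set. If $\vec y^{\,-1}(C_0)$ is already compact, $V=0$ works.

### D. Removing the Clock

Consider a system in which some inputs act through integrators:

$$\dot z=F(z,a,u_1),\qquad\dot a=u_2,\qquad a,u_2\in\mathbb R^m,\quad u_1\in U_1. \tag{12}$$

Its *virtual model* is the first equation, with input $(a,u_1)\in\mathbb R^m\times U_1$. Typically $a$ consists of directly actuated velocities. After a static feedback, every mechanical system with $m$ independent unbounded actuators has this form, with no $u_1$.

**Theorem 3.** *Let $m\ge2$, and suppose the virtual model satisfies the hypotheses of Theorem 1 or Theorem 2. Assume that either*

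*(i) $F$ is affine in $a$, or*

*(ii) $U_1$ is compact or absent, and $\partial X/\partial j_r\ne0$ everywhere on $\mathcal J$.*

*Then, for every compact $K\subset O$ and every ball $B=\{|a|\le\bar a\}$, system (12) has a CBF $h(z,a)$ certifying $(K\times B,\ O\times\mathbb R^m)$.*

*Proof.* We first construct a clocked CBF that uses only values of $a$ outside $B$. Let

$$\mathcal F_B=\{F(\cdot,a,u_1):a\notin B,\ u_1\in U_1\}.$$

The proofs of Theorems 1 and 2 used only two facts about $\mathcal F$: blocked covectors satisfy (7), and unconstrained fields are free. We verify both for $\mathcal F_B$.

In case (i), every velocity is the midpoint of two velocities with $a\notin B$. Thus $\mathcal F_B$ and $\mathcal F$ have the same blocked covectors.

In case (ii), the velocities at $z$ with $a\in B$ form a compact set. An $\mathcal F_B$-blocked covector is therefore nonpositive on both ends of any line of velocities. It is consequently constant and nonpositive on that line. This shows that unconstrained fields are free. It also gives (7), because $\partial X/\partial j_r\ne0$ places each velocity in (2) on such a line. These lines are the rulings familiar from Rouchon's criterion [18].

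Hence $\mathcal F_B$ has a clocked CBF certifying $(K,O)$. Apply Lemma 1, and write $W_i=F(\cdot,a_i,u_{1,i})$. Choose distinct points $a_i'\notin B$ so close to $a_i$ that

$$|F(z,a_i',u_{1,i})-W_i(z)|<\rho/2\qquad\text{for } z\in P .$$

We now place the clock in the space of $a$. For $b\in\mathbb R^{m-1}$, consider the cylindrical coordinates

$$E_0(s,b)=\big(\Lambda e^{b_1}\cos2\pi s-\Lambda,\ \ \Lambda e^{b_1}\sin2\pi s,\ \ b_2,\dots,b_{m-1}\big).$$

For large $\Lambda$, we have $B\subset E_0(I_0\times\mathbb R^{m-1})$. The points $E_0(s_i,0)$ then lie outside $B$.

The manifold $\mathbb R^m\setminus B$ is connected and has dimension at least two. Its compactly supported diffeomorphisms therefore act transitively on ordered tuples of distinct points. Composing $E_0$ with one of them, extended by the identity on $B$, gives an open embedding $E:\mathbb S^1\times\mathbb R^{m-1}\to\mathbb R^m$ with

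$$E(s_i,0)=a_i',\qquad B\subset E(I_0\times\mathbb R^{m-1}).$$

Choose arcs $I_i\ni s_i$ on which $|F(z,E(s,0),u_{1,i})-W_i(z)|\le\rho$ for all $z\in P$. With the resulting $H'$, define

$$h(z,E(s,b))=H'(z,s)-\varepsilon|b|^2. \tag{13}$$

Its safe set is compact in its domain. For small $\varepsilon>0$, it is positive on $K\times B$.

Consider a zero of $h$. If $\partial_ah\ne0$, then $u_2$ can make $\dot h$ positive. Otherwise $b=0$, $H'=0$ and $\partial_sH'=0$. Lemma 1(b) then gives $s\in I_i$ and

$$\dot h=\partial_zH'\cdot F(z,E(s,0),u_{1,i})>0 .$$

Thus $h$ is a CBF. ∎

**Remark 2.** The safe set of (13) omits a codimension-two set of large velocities. Its topology is not prescribed, so there is no conflict with [11], [12], whose obstructions concern sets of nonzero Euler characteristic.

## IV. Case Study: Trailers with Drift

Consider a tractor with $N$ trailers on a surface moving at constant velocity $d$. Let $y$ be the position of the last axle, and number the headings $\theta_0,\dots,\theta_N$ from the rear:

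$$\dot y=d+v_0(\cos\theta_0,\sin\theta_0),\qquad\dot\theta_N=\omega,$$

$$\ell\dot\theta_i=v_{i+1}\sin(\theta_{i+1}-\theta_i),\qquad v_i=v_{i+1}\cos(\theta_{i+1}-\theta_i),\qquad0\le i<N .$$

The inputs are $(v_N,\omega)$. For $N=0$, this is the unicycle with drift studied in [5].

### A. Safety Specification

For an arbitrary open set $\Omega\subset\mathbb R^2$, let

$$O=\{y\in\Omega,\ \ |\theta_{i+1}-\theta_i|<\pi/2\ \text{ for all }i\}.$$

This confines the last axle and prevents jackknifing.

### B. Safety-Critical Control

Following [8], take $r=N+1$ and $\mathcal J=\{j_0\in\Omega,\ j_1\ne d\}$. Set $v_0=|j_1-d|$ and $\theta_0=\arg(j_1-d)$, and define recursively

$$\theta_{i+1}=\theta_i+\arctan(\ell\dot\theta_i/v_i),\qquad v_{i+1}=v_i/\cos(\theta_{i+1}-\theta_i).$$

By induction, $\theta_i$ and $v_i$ depend only on $j_1,\dots,j_{i+1}$, and $\partial\theta_i/\partial j_{i+1}\ne0$. Thus $\dot\theta_i$ is a nonconstant affine function of $j_{i+2}$. The chart is therefore a submersion onto $O$, and it is ample by the test in Section III-A.

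Theorem 1 certifies every compact subset of $O$ with one clock, for every $N$, even under the restriction $v_N\ge0$. For a force-controlled tractor with $a=(v_N,\omega)\in\mathbb R^2$, Theorem 3(i) removes the clock.

We may also treat $v_0$ as the speed input and impose $0<v_{\min}\le v_0\le v_{\max}$, with $v_{\min}<v_{\max}$. The train can then neither stop nor reverse. Let $Z$ be the set of states with hitch angles in $(-\pi/2,\pi/2)$. Theorem 2 applies with $k=1$ and

$$\mathcal J=\{v_{\min}<|j_1-d|<v_{\max}\},\qquad\mathcal V=\{|v-d|\le v_{\max}\},\qquad V=\sum_i\tan^2(\theta_{i+1}-\theta_i).$$

If $|d|<v_{\max}$, any smooth $h_0(y)$ with compact safe set and regular zero level can be used.

### C. Necessity of the Clock

Take $N=0$ and $d=0$. Let $\Omega$ be an open disc with two disjoint closed discs removed from its interior. Add a heading limit, so that $O=\Omega\times(-\pi,\pi)$.

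**Proposition 1.** *This unicycle has an ample flat chart onto $O$. Nevertheless, for some compact $K\subset O$, no CBF $h(y,\theta)$ certifies $(K,O)$, even with unrestricted inputs.*

*Proof.* The chart is $X(j)=(j_0,\arg j_1)$, with $j_0\in\Omega$ and $j_1\notin(-\infty,0]\times\{0\}$. The slit plane is connected and dense, so the chart is ample.

The set $O$ is an open handlebody of genus two. Choose a compact handlebody $K$ with $O\setminus\operatorname{int}K\cong S\times[0,1)$, where $S=\partial K$ has genus two.

Suppose $h$ certifies $(K,O)$. There is no drift, so the plane spanned by the two input fields is transverse to $\partial C$. Its intersection with $T\partial C$ is a line field. Every component of the closed orientable surface $\partial C$ is therefore a torus.

The surfaces $\partial C$ and $\partial K$ together bound $C\setminus\operatorname{int}K$. Hence some component of $\partial C$ projects to $S$ with nonzero degree. Such a map induces an injection from $H^1(S;\mathbb Q)\cong\mathbb Q^4$ to $H^1(\mathbb T^2;\mathbb Q)\cong\mathbb Q^2$, which is impossible. ∎

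The single auxiliary state in Theorem 1 is thus optimal. By Theorem 3, the force-controlled version of the same vehicle needs none.

## V. Case Study: Quadrotor with a Payload

Let a quadrotor of mass $m_Q$ carry a point mass $m_L$ on a rigid massless link of length $\ell$, attached at its center of mass. Let $y$ be the payload position and $n\in\mathbb S^2$ the direction from the payload to the vehicle. With thrust vector $f=\tau Re_3$, the dynamics are [19]

$$(m_Q+m_L)(\ddot y+ge_3)=\big(n\cdot f+m_Q\ell|\dot n|^2\big)n,$$

$$m_Q\ell\big(\ddot n+|\dot n|^2n\big)=f-(n\cdot f)n,$$

$$\dot R=R\hat\omega,\qquad J\dot\omega=M-\omega\times J\omega .$$

We require $\tau\ge0$. The coefficient of $\tau$ in $\ddot y$ vanishes when $Re_3\perp n$, so $y$ has no dual relative degree in the sense of [5].

### A. Safety Specification

The payload must remain in an arbitrary open set $\Omega\subset\mathbb R^3$. We take $z=(y,\dot y,n,\dot n,R)$, $a=\omega$, $u_1=\tau$ and $O=\{y\in\Omega\}$.

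### B. Safety-Critical Control

Use the flat output $(y,\psi)$, where $\psi$ is a yaw angle, and take $r=4$. Define

$$w=\ddot y+ge_3,\qquad n=w/|w|,\qquad f=(m_Q+m_L)w+m_Q\ell\ddot n .$$

Set $\tau=|f|$ and $R=Q(f/|f|)R_z(\psi)$, where $Q(b)$ is the smallest rotation taking $e_3$ to $b\ne-e_3$. The regular set is given by

$$y\in\Omega,\qquad w\ne0,\qquad f\notin\Gamma:=\{-\lambda e_3:\lambda\ge0\}.$$

*The chart is a submersion.* The pair $(n,\dot n)$ depends submersively on $(y^{(2)},y^{(3)})$. With this pair fixed, rescaling $w$ and its derivatives changes $n\cdot f$, while $y^{(4)}$ changes the other two components of $f$. Finally, $(f,\psi)\mapsto R$ is a submersion.

*The chart is ample.* At order two, the set $\{w\ne0\}$ is connected and dense. At order four, $y^{(4)}\mapsto f$ is an affine map onto a plane. This plane meets $\Gamma$ in at most a point or a ray, so the complement is connected and dense.

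*The chart covers $O$.* Every $(y,\dot y,n,\dot n)$ with $y\in\Omega$ occurs in its image for some attitude. The body rotations are unconstrained fields and connect all attitudes. This includes states with $\dot n=0$ and $Re_3\perp n$, where the payload is in free fall for every input.

Theorem 3(i) now applies. Given any compact set of payload positions in $\Omega$ and any bound on the velocities, there is a CBF whose safe set contains all these states, with every attitude and every link direction. A smooth static feedback with nonnegative thrust keeps them safe.

### C. The Quadrotor Without Payload

For the quadrotor of [5], impose $0\le\tau\le\tau_{\max}$. Take $k=r=2$, let the fourth chart coordinate be a double integral of $\psi$, and put

$$R=Q(w/|w|)R_z(\psi)\qquad\text{on }\{w\notin\Gamma,\ m_Q|w|<\tau_{\max}\}.$$

Theorems 2 and 3(i) apply with $V=0$. Hence every CBF, in the sense of Definition 1, for the double integrator with $m_Q|\ddot y+ge_3|\le\tau_{\max}$ transfers with arbitrarily small loss. The resulting safe set includes every attitude and any prescribed ball of angular velocities.

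## VI. Conclusion

If an ample flat chart covers the constraint set, then every compact subset of that set can be certified by a smooth CBF with one auxiliary angle. The angle is necessary in general. Under either condition of Theorem 3, two integrated inputs replace it, and the CBF is a function of the physical state alone. Estimating the input effort and finding economical formulas for these barriers are natural next problems.
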